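# Linear processes on stable excitatory networks: 1/f noise, long memory and a transition at 2/π

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Vector AutoRegressive (VAR) and Hawkes processes with an exponential kernel. The symmetric $N\times N$ interaction matrix is drawn with independent $\mathrm{Beta}(\theta/(N-1),1)$ entries and conditioned to be stable. This ensemble is non-negative and has no geometry. For every $\theta>0$ its largest eigenvalue tends to one and its spectrum has a deterministic limit. We prove that the edge of this spectrum undergoes a transition at $\theta=2/\pi$, and we determine the relaxation on both sides, in the critical limit taken after $N\to\infty$ at non-zero frequency. For $\theta<2/\pi$ the VAR power spectrum is asymptotic to $\pi\theta/(4|\omega|)$ as $\omega\to0$. For $\theta>2/\pi$ the fraction of eigenvalues within $\varepsilon$ of the instability is asymptotic to $A\varepsilon^{1+\theta}$, and the autocorrelation decays as $\tau^{-\theta}$ for the VAR model and as $\tau^{1/2-\theta}$ for the Hawkes process. This answers a question of Mastromatteo, Bacry and Muzy, and shows that a random network needs no frustration to produce long memory.

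## 1 Introduction

A large system of units with short memory can relax slowly because of the way the units are connected. Mastromatteo, Bacry and Muzy [1] exhibited this effect for linear processes in two settings: lattices with non-negative couplings, and the Gaussian Orthogonal Ensemble (GOE) at a critical variance. The first relies on a geometry. The second relies on negative couplings, which a Hawkes process cannot have.

They therefore asked for an ensemble of non-negative random matrices, generalizing that of Erdős and Rényi, in which

- (i) the fluctuations of the largest eigenvalue vanish,
- (ii) this eigenvalue touches the bulk,
- (iii) the spectral density vanishes at the edge.

They also put forward the hypothesis that slow relaxation requires some frustration, that is, negative interactions.

We construct such an ensemble and determine its critical behavior. The only constraint imposed on the independent couplings is that the system be stable. Several lines of earlier work are relevant.

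- The GOE conditioned on its largest eigenvalue was solved by Dean and Majumdar [2]. Chen and Bialek [3] asked whether this conditioning produces slow dynamics without tuning. They found power-law correlations only at the critical variance, with a single slow mode dominating beyond it. A non-linear gain control can remove the tuning [4].
- For sparse matrices, conditioned spectra have been computed by the replica method [5]. The rigorous lower-tail estimates of [6] place the largest eigenvalue at a fraction of its diverging typical value, whereas stability requires a fixed threshold. Unconditioned banded matrices with Beta entries were studied in [7].
- Rare regions are a known source of power laws, in Griffiths phases [8] and in trap models on sparse graphs [9]. Our slow modes at strong coupling are traps of this kind. Here their distribution has to be derived from the stability constraint.
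- The closest mathematical work concerns the random Schrödinger operator of Sabot, Tarrès and Zeng [10], whose integrated density of states is known to behave differently at weak and strong disorder [11]. We borrow two changes of variables from [10]. That model has fixed couplings and a weight $\det^{-1/2}$ which makes its marginals explicit, and ours has neither. Our path estimate follows the fractional-moment approach to localization for such models [12].

We describe the results under the three headings used in [1].

**Stability.** For every coupling $\theta$, the largest eigenvalue lies at a distance of order $1/N$ from one, and the spectrum is self-averaging.

**Endogeneity.** For $\theta>2/\pi$, the mean Hawkes intensity has a positive finite limit as the exogenous input vanishes. This is a network version of the scaling of Brémaud and Massoulié [13].

**Relaxation.** For $\theta<2/\pi$ the VAR model produces $1/f$ noise, with an amplitude that does not depend on the underlying graph. For $\theta>2/\pi$, properties (i)–(iii) hold, the last in integrated form, and correlations are power laws with exact exponents. The Hawkes process has long memory for $2/\pi<\theta\le3/2$. We do not determine the edge at $\theta=2/\pi$ itself.

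Section 2 fixes the observables, and Section 3 defines the ensemble and states the theorems. Section 4 treats weak coupling. Section 5 solves the mean-field ensemble and treats strong coupling. Section 6 concludes, and the technical estimates are proved in the Appendices.

## 2 Linear systems and their critical limit

Let $\alpha$ be a symmetric non-negative matrix with $\|\alpha\|<1$. We use the kernel $\Phi(\tau)=\bar\alpha\,\alpha\,e^{-\tau}\mathbf 1_{\tau>0}$, where $0<\bar\alpha<1$. For both processes, the cross-correlation matrix has Fourier transform $\hat\Psi^\star\Sigma\hat\Psi^T$ with $\hat\Psi=(I-\hat\Phi)^{-1}$ (see [1, 14]).

For the VAR model we take $\Sigma=I$. For the Hawkes process we give every component the exogenous intensity $1-\bar\alpha$, so that
$$\Sigma=\mathrm{diag}(\Lambda),\qquad \Lambda=(1-\bar\alpha)\sum_{n\ge0}\bar\alpha^n\alpha^n\mathbf 1. \tag{1}$$
The intensities $\Lambda_i$ are not assumed to be equal. The power spectrum averaged over components is
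$$\hat c_N(\omega)=\frac1N\sum_i\Sigma_{ii}\left[\frac{1+\omega^2}{(I-\bar\alpha\alpha)^2+\omega^2}\right]_{ii}. \tag{2}$$

Following the order of limits in [1], we define the **critical spectrum** by
$$\hat c(\omega)=\lim_{\bar\alpha\uparrow1}\lim_{N\to\infty}\hat c_N(\omega),\qquad\omega\ne0.$$
It will have the form $\int\frac{1+\omega^2}{(1-\lambda)^2+\omega^2}\varrho(d\lambda)$ for a finite measure $\varrho$ on $[-1,1]$. The **critical autocorrelation** is its inverse Fourier transform, so that no $\tau$-independent constant is included:
$$c(\tau)=\int\frac{\lambda(2-\lambda)}{2(1-\lambda)}e^{-(1-\lambda)\tau}\varrho(d\lambda),\qquad\tau>0.$$
For $\kappa>0$, integration by parts and the Abelian theorem for Laplace transforms give
$$\varrho([1-\varepsilon,1])\sim A\varepsilon^{1+\kappa}\quad\Longrightarrow\quad c(\tau)\sim\tfrac12A(1+\kappa)\Gamma(\kappa)\,\tau^{-\kappa}. \tag{3}$$
Long memory means $\int_1^\infty c(\tau)\,d\tau=\infty$.

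## 3 The stable Beta ensemble

### 3.1 Definition

Fix $\theta>0$. An *array* is a symmetric non-negative matrix $(a_{ij})$ with zero diagonal and all row sums equal to $\theta$. Draw the entries $\alpha_{ij}=\alpha_{ji}$ independently for $i<j$, with
$$P(\alpha_{ij}\le r)=r^{a_{ij}},\qquad 0\le r\le1,$$
and put $\alpha_{ij}=0$ when $a_{ij}=0$. Let $\overline P$ and $\overline{\mathbb E}$ denote this law and its expectation conditioned on $\|\alpha\|<1$.

The **mean-field ensemble** is the case $a_{ij}=\theta/(N-1)$ for $i\neq j$. Before conditioning, its entries larger than $\delta$ form an Erdős–Rényi graph of asymptotic mean degree $\theta\log(1/\delta)$. Another example is $a_{ij}=\theta/d$ on the edges of any $d$-regular graph.

Throughout, $H=I-\alpha$, and $C$ denotes constants that may depend on $\theta$.

### 3.2 Stability

By the Perron–Frobenius theorem, stability is equivalent to $H\succ0$. It forces all entries below one. Hence $\overline P$ has the homogeneous density $\prod_{i<j}\alpha_{ij}^{a_{ij}-1}$ on the stable set, up to normalization, and scaling gives
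$$\overline P(\|\alpha\|\le r)=r^{\theta N/2},\qquad 0\le r\le1. \tag{4}$$
This is property (i).

We will also use an unnormalized form of the ensemble. Let $D$ be diagonal with independent $\mathrm{Gamma}(1+\theta/2)$ entries, independent of $\alpha$. Set $W=D^{1/2}\alpha D^{1/2}$ and $K=D-W$. The change of variables cancels the factors $D_{ii}^{\theta/2}$, so $K$ has density proportional to
$$\mathbf 1\{K\succ0\}\;e^{-\operatorname{tr}K}\prod_{i<j}W_{ij}^{a_{ij}-1}. \tag{5}$$
Here and above, the products run over pairs with $a_{ij}>0$.

### 3.3 Criticality

**Theorem 1.** *For every $\theta>0$, the empirical spectral distribution of the mean-field ensemble converges in probability to a deterministic law $\rho_\theta$.*

**Theorem 2.** *Let $\theta<2/\pi$. As $\varepsilon\downarrow0$,*
$$\varepsilon\,\overline{\mathbb E}\,[(H+\varepsilon)^{-2}]_{ii}\longrightarrow\theta/2, \tag{6}$$
*uniformly in $N$, in the array and in $i$. Consider any sequence of arrays whose mean spectral distributions converge to a law $\rho$, for instance the mean-field sequence. Then $\rho$ and the ensemble-averaged critical VAR spectrum satisfy*
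$$\rho([1-\varepsilon,1])\sim\frac{\theta\varepsilon}2\quad(\varepsilon\downarrow0),\qquad \hat c(\omega)\sim\frac{\pi\theta}{4|\omega|}\quad(\omega\to0).$$

**Theorem 3.** *Consider the mean-field ensemble with $\theta>2/\pi$. The critical spectra of both processes exist, the limit in $N$ being in probability. In the same limit, $N^{-1}\sum_i\Lambda_i$ tends to a positive finite constant. There are $A,C_V,C_H\in(0,\infty)$, depending on $\theta$, such that*
$$\rho_\theta([1-\varepsilon,1])\sim A\varepsilon^{1+\theta},\qquad c_{\rm VAR}(\tau)\sim C_V\tau^{-\theta},\qquad c_{\rm Hawkes}(\tau)\sim C_H\tau^{1/2-\theta}$$
*as $\varepsilon\downarrow0$ and $\tau\to\infty$.*

## 4 The weakly coupled case

### 4.1 The law of one row

Let $G=H^{-1}$. Fix $i$, let $H'$ be $H$ without row and column $i$, and let $b=(\alpha_{ji})_{j\ne i}$. Write
$$r_i=b^TH'^{-1}b,\qquad b=\sqrt{r_i}\,\hat b,\qquad v^i=H'^{-1}\hat b.$$
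Given $H'\succ0$, stability means $r_i<1$. By homogeneity, $r_i$ has density $\frac\theta2r^{\theta/2-1}$ on $(0,1)$ and is independent of $(H',\hat b)$. Schur's formula gives
$$G_{ii}=\frac1{1-r_i},\qquad \frac{G_{ji}}{G_{ii}}=\sqrt{r_i}\,v^i_j. \tag{7}$$

The following estimate is proved in Appendix A.

**Lemma 4.** *If $\theta<2/\pi$, there are $s\in(0,1)$ and $C$, depending only on $\theta$, such that for all $i$*
$$\sum_{j\ne i}\overline{\mathbb E}\big[(v^i_j)^s+(v^j_i)^s\big]\le C.$$

### 4.2 Relaxation: proof of Theorem 2

Put $v=v^i$ and $q_k=v^T[H'(H'+\varepsilon)^{-1}]^kv$ for $k=0,1,2$. Then $0\le q_2\le q_1\le q_0$. By Lemma 4, $\|v\|_1$ and $q_0$ are tight. All statements in this proof are uniform in $N$, the array and $i$.

We first show that $q_0-q_2\to0$ in probability. Let $J=\{j\ne i:G_{jj}>L\}$. For $j,k\notin J$ we have $(H'^{-1})_{jk}\le L$, by Cauchy–Schwarz and $(H'^{-1})_{jj}\le G_{jj}$. Hence
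$$q_0-q_2\le2\varepsilon\,v^T(H'+\varepsilon)^{-1}v\le4\varepsilon L\|v\|_1^2+4\|v\mathbf 1_J\|_2^2.$$
By (7), $\sqrt{r_i}\,v_j\le G_{ij}\le G_{jj}v^j_i$, and $G_{jj}$ is independent of $v^j$. Therefore
$$\overline{\mathbb E}\sum_{j\in J}(\sqrt{r_i}\,v_j)^s\le C\,\overline{\mathbb E}[G_{ii}^s;\,G_{ii}>L].$$
The right side tends to zero as $L\to\infty$, because $s<1$. Letting $\varepsilon\to0$ and then $L\to\infty$ proves the claim.

Next, $\hat b^T(H'+\varepsilon)^{-1}\hat b=1-\varepsilon q_1$. Schur's formula and its derivative in $\varepsilon$ give
$$\varepsilon\,\overline{\mathbb E}\big[[(H+\varepsilon)^{-2}]_{ii}\,\big|\,H',\hat b\big]=\frac\theta2\int_0^1\frac{\varepsilon(1+rq_2)\,r^{\theta/2-1}\,dr}{[1-r+\varepsilon(1+rq_1)]^2}.$$
This is bounded by a constant, as one sees by using $q_2\le q_1$ and splitting the integral at $r=1/2$. For bounded $q_1$ it equals $\frac\theta2\frac{1+q_2}{1+q_1}+o(1)$. This proves (6).

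For a limit $\rho$, (6) reads $\varepsilon\int(1-\lambda+\varepsilon)^{-2}\rho(d\lambda)\to\theta/2$. In particular $\rho([1-\varepsilon,1])\le C\varepsilon$. The image of $\rho/\varepsilon$ under $\lambda\mapsto y=(1-\lambda)/\varepsilon$ thus gives mass at most $Cy$ to $[0,y]$. Any vague limit of these images integrates $(y+z)^{-2}$ to $\theta/(2z)$ for all $z>0$, and so equals $\frac\theta2\,dy$. Integrating $\mathbf 1_{[0,1]}(y)$ and $(1+y^2)^{-1}$ gives the two asymptotic formulas. ∎

## 5 The mean-field case

From now on $a=\theta/(N-1)$, and
$$\ell(t)=\log(2\cosh t),\qquad f(t)=\frac{e^t}{2\cosh t}.$$

### 5.1 A representation by conductances

**Lemma 5.** *The mean-field ensemble can be sampled as follows. Draw $t\in\mathbb R^N$ with $t_1=0$, and a spanning tree $T$ oriented towards vertex $1$, with density $\Omega/\mathcal Z_N$, where*
$$\Omega(t,T)=\prod_{i<j}e^{-a\ell(t_i-t_j)}\prod_{i\ne1}\frac{f(t_{T(i)}-t_i)}N$$
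*and $T(i)$ is the parent of $i$. Then draw independent variables $\gamma_{ij}\sim\mathrm{Gamma}(a+\mathbf 1_{ij\in T})$ and $\sigma\sim\mathrm{Exp}(1)$. With $x_i=e^{2t_i}$, set*
$$c_{ij}=\gamma_{ij}\frac{x_ix_j}{x_i+x_j},\qquad m_i=\sum_jc_{ij}+\sigma\mathbf 1_{i=1},\qquad\alpha_{ij}=\frac{c_{ij}}{\sqrt{m_im_j}}. \tag{8}$$

*Proof.* We apply to (5) the change of variables of [10, Section 6]. Put $e^{t_i}=(K^{-1})_{i1}/(K^{-1})_{11}$ and $\sigma=1/(K^{-1})_{11}$. Equivalently,
$$K_{ii}=\sum_jW_{ij}e^{t_j-t_i}+\sigma\mathbf 1_{i=1}.$$
For fixed $W$, this is a bijection between $\{K\succ0\}$ and $\{t_1=0,\ \sigma>0\}$. By the matrix-tree theorem its Jacobian is $\sum_T\prod_{i\ne1}W_{iT(i)}e^{t_{T(i)}-t_i}$.

Set $\gamma_{ij}=2W_{ij}\cosh(t_i-t_j)$. Then $\operatorname{tr}K=\sigma+\sum_{i<j}\gamma_{ij}$, and (5) becomes the stated mixture over $T$. Finally, $c_{ij}=W_{ij}e^{t_i+t_j}$ and $m_i=x_iK_{ii}$. ∎

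### 5.2 The limiting network

For a probability measure $p$ on $\mathbb R$, let $Z_p(t)=\int f(t'-t)\,p(dt')$. For densities with a finite first moment, define
$$F(p)=-\int p\log p-\frac\theta2\iint\ell(t-t')\,p(dt)\,p(dt')+\int\log Z_p\,dp.$$

**Lemma 6.** *The functional $F$ has a maximizer $p$, and $\mathcal Z_N\le e^{NF(p)+o(N)}$. With $Z=Z_p$, the measure $\nu=p/Z$ has density*
$$\nu(t)=\mathrm{const}\cdot e^{B(t)-\theta(\ell*p)(t)},\qquad B(t)=\int f(t-t')\,\nu(dt')<\infty. \tag{9}$$

The proof is in Appendix C. Fix such a $p$. We also regard $p,\nu,Z,B$ as measures or functions of the *type* $x=e^{2t}$.

We grow a random tree $\mathcal T$ from a root $o$ whose type has law $p$. Each vertex, of type $x$ say, independently receives:

- a **parent**, whose type has law $\frac{y}{x+y}\,p(dy)/Z(x)$, unless the vertex was itself created as a child;
- a Poisson family of new **children**, with type intensity $\frac{x}{x+y}\,\nu(dy)$;
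- a Poisson family of new **free neighbors**, with types and edge marks of intensity $\theta\,p(dy)\,e^{-\gamma}d\gamma/\gamma$.

Parental edges carry independent $\mathrm{Exp}(1)$ marks $\gamma$. Define $c,m,\alpha$ on $\mathcal T$ by (8), without $\sigma$. Degrees are infinite, but every $m_v$ is finite. The operator $\alpha$ is a self-adjoint contraction of $\ell^2(\mathcal T)$, and for finitely supported $g$,
$$\langle\sqrt m\,g,H\sqrt m\,g\rangle=\mathcal E(g):=\sum_{\{u,v\}}c_{uv}(g_u-g_v)^2.$$
We write $\mathbb P,\mathbb E$ for the law of $\mathcal T$. Let $\mathcal T_\delta$ be the component of $o$ after deleting the free edges with marks below $\delta$.

By Mecke's formula for Poisson processes, an edge $uv$ has the same intensity whichever endpoint is the root:
$$\frac{x_v}{x_u+x_v}\,\nu(dx_u)\,p(dx_v)\,e^{-\gamma}d\gamma\quad(v\text{ the parent of }u),\qquad\theta\,p(dx_u)\,p(dx_v)\,e^{-\gamma}\frac{d\gamma}\gamma\quad(\text{free}). \tag{10}$$
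Given the edge, the rest of the tree grows by the rules above. This symmetry implies the mass-transport principle [15, Section 2]: $\mathbb E\sum_vX(o,v)=\mathbb E\sum_vX(v,o)$ for every non-negative function $X$ of the network and two of its vertices.

**Proposition 7.** *For all $\theta>0$ and integers $n,k\ge0$, in $\overline P$-probability,*
$$M_{n,k}(\alpha):=\frac1N\sum_i(\alpha^n\mathbf 1)_i(\alpha^k)_{ii}\longrightarrow\mathbb E\big[(\alpha^n\mathbf 1)_o(\alpha^k)_{oo}\big].$$

This is also proved in Appendix C. The case $n=0$ is **Theorem 1**, with $\rho_\theta=\mathbb E\varrho_o$, where $\varrho_o$ is the spectral measure of $\alpha$ at $o$.

### 5.3 The threshold

**Proposition 8.** *If $\theta>2/\pi$, then $\nu$ has finite mass and $\bar x=\int x\,p(dx)<\infty$. As $x\to\infty$, for some $\nu_\infty\in(0,\infty)$,*
$$\frac{\nu(dx)}{dx}\sim\nu_\infty x^{-1-\theta/2},\qquad Z(x)\sim\frac{\bar x}x. \tag{11}$$

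*Proof.* Let $S(t)=1/(2\cosh t)$. This kernel is positive definite and has integral $\pi/2$. Since $p=Z\nu$, the positive function $u(t)=e^tZ(t)$ satisfies
$$u(t)=\int S(t-t')\,u(t')\,\nu(dt').$$
Let $I=[0,L]$. The inequality $2\le u(t)/u(t')+u(t')/u(t)$ gives
$$\iint_{I\times I}S(t-t')\,\nu(dt)\,\nu(dt')\le\nu(I).$$
Apply Cauchy–Schwarz, for the form with kernel $S$, to $\nu|_I$ and Lebesgue measure on $[-R,L+R]$. This yields
$$\Big(\nu(I)\int_{-R}^RS\Big)^2\le\nu(I)\,\frac\pi2\,(L+2R).$$
Choose $\theta_1\in(2/\pi,\theta)$ and then $R$ large. We obtain $\nu([0,L])\le\theta_1L+C$. Also $\nu((-\infty,0])\le1/Z(0)$, because $Z$ is decreasing. For $t\ge0$ it follows that
$$B(t)=\int f'(s)\,\nu((-\infty,t-s])\,ds\le\theta_1t+C.$$

As $t\to\infty$, $(\ell*p)(t)=t-\int t'\,p(dt')+o(1)$. So (9) gives $\nu(t)\le Ce^{-(\theta-\theta_1)t}$ for $t\ge0$, and $\nu$ is finite. Then $B(t)$ converges, and (9) gives $\nu(t)\sim\mathrm{const}\cdot e^{-\theta t}$. This is the first part of (11).

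Suppose $\int x^b\,p(dx)<\infty$ for some $b\in[0,1]$. Then $Z(x)\le Cx^{-b}$, so $p=Z\nu$ has a finite moment of order $b+\theta/4$. Iterating from $b=0$ gives $\bar x<\infty$. Monotone convergence then gives $xZ(x)\to\bar x$. ∎

For the rest of this section, $\theta>2/\pi$. Call a parental edge *$R$-deep* if both its types exceed $R$, and let $\mathcal D_R$ be the set of endpoints of such edges. The next inequality, proved in Appendix D, confines the slow modes to deep edges.

**Lemma 9.** *There are $\chi>1+\theta$ and weights $h_v\ge0$, defined from $\mathcal T$ without reference to its root, such that*
$$\sum_v\frac{h_v}{m_v}\varphi_v^2\le C\langle\varphi,H\varphi\rangle\qquad\text{for all }\varphi\in\ell^2(\mathcal T). \tag{12}$$
*For $0<\varepsilon\le1\le R$,*
$$\mathbb P(h_o<\varepsilon m_o)+\mathbb P(m_o>1/\varepsilon)\le C\varepsilon^{1+\theta},\qquad\mathbb P(h_o<\varepsilon m_o,\ o\notin\mathcal D_R)\le C\varepsilon^\chi R^{\chi-1-\theta}. \tag{13}$$

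### 5.4 Endogeneity

For any continuous function $g$, we have $|N^{-1}\sum_i(\alpha^n\mathbf 1)_i\,g(\alpha)_{ii}|\le\sup_{[-1,1]}|g|$, and the same bound holds on $\mathcal T$. Proposition 7 and polynomial approximation therefore show that (2) converges in probability to
$$\mathbb E\left[\Sigma_{oo}\int\frac{1+\omega^2}{(1-\bar\alpha\lambda)^2+\omega^2}\,\varrho_o(d\lambda)\right].$$
Here $\Sigma_{oo}$ is $1$ or $\Lambda_o$, with $\Lambda$ given by (1) on $\mathcal T$. Likewise $N^{-1}\sum_i\Lambda_i\to\mathbb E\Lambda_o$. We claim that, as $\bar\alpha\uparrow1$,
$$\Lambda_o\longrightarrow\frac{\mathbb E\sqrt{m_o}}{\mathbb Em_o}\,\sqrt{m_o}\qquad\text{in }L^2(\mathbb P). \tag{14}$$

By (13), $\mathbb Em_o<\infty$. Let $\mathcal P$ be the Markov operator that moves the root from $o$ to $u$ with probability $c_{ou}/m_o$. By mass transport, it is a self-adjoint contraction of $L^2(m_o\mathbb P)$. Moreover
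$$\Lambda_o/\sqrt{m_o}=(1-\bar\alpha)\sum_n\bar\alpha^n\,\mathcal P^n(m^{-1/2}).$$
By the spectral theorem, this converges to the projection of $m^{-1/2}$ on the $\mathcal P$-invariant functions. Such functions have zero Dirichlet form, so they do not depend on the choice of root. To obtain (14), it suffices to show that a bounded root-independent function $X$ is constant.

Let $X_\delta=\mathbb E[X\mid\mathcal T_\delta]$, which tends to $X$ in $L^2$ as $\delta\to0$. Let $n_\delta$ count the free edges at $o$ with marks in $(\delta/2,\delta)$. It is Poisson, with mean tending to $\theta\log2$. Under (10), the two ends of such an edge see independent copies of $\mathcal T_\delta$. Summing $|X_\delta(o)-X_\delta(u)|$ over these edges gives
$$\mathbb En_\delta\cdot\mathbb E|X_\delta-X_\delta'|\le2\,\mathbb E\big[n_\delta|X-X_\delta|\big]\longrightarrow0,$$
where $X'_\delta$ is an independent copy of $X_\delta$. Hence $X$ is constant.

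The limiting mean intensity is thus $(\mathbb E\sqrt{m_o})^2/\mathbb Em_o$. Both critical spectra exist, and they correspond to the measures
$$\varrho_{\rm VAR}=\mathbb E\varrho_o,\qquad\varrho_{\rm Hawkes}=\frac{\mathbb E\sqrt{m_o}}{\mathbb Em_o}\,\mathbb E[\sqrt{m_o}\,\varrho_o]. \tag{15}$$

### 5.5 Relaxation: proof of Theorem 3

Let $\Pi=\mathbf 1_{[0,\varepsilon]}(H)$ and $\mathcal N_b(\varepsilon)=\mathbb E[m_o^b\,\Pi_{oo}]$ for $b\in\{0,\frac12\}$. We will show that
$$\mathcal N_b(\varepsilon)\sim A_b\,\varepsilon^{1+\theta-b},\qquad0<A_b<\infty. \tag{16}$$
Since $\theta>2/\pi>1/2$, the theorem then follows from (15) and (3).

**Reduction to deep edges.** Apply (12) to $\varphi=\Pi\delta_o$ and use mass transport. This gives
$$\mathbb E[(h_o/m_o)\,\Pi_{oo}]\le C\varepsilon\,\mathcal N_0(\varepsilon).$$
So the event $h_o\ge L\varepsilon m_o$ contributes at most $C\mathcal N_0/L$ to $\mathcal N_0$. Taking $L=2C$ and using (13), we get $\mathcal N_0\le C\varepsilon^{1+\theta}$. For fixed $L,\eta>0$ and small $\varepsilon$, it follows that
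$$\varepsilon^{-1-\theta}\,\mathbb E[\Pi_{oo};\,o\notin\mathcal D_{\eta/\varepsilon}]\le C\big(L^{-1}+L^\chi\eta^{\chi-1-\theta}\big). \tag{17}$$
The right side is arbitrarily small if $L$ is large and then $\eta$ is small. For $L'\ge1$, (13) also gives
$$\varepsilon^{-1-\theta}\,\mathbb E[(\varepsilon m_o)^b;\,\varepsilon m_o>L']\le CL'^{\,b-1-\theta}. \tag{18}$$
In particular $\mathcal N_b\le C\varepsilon^{1+\theta-b}$.

**One deep edge.** Fix a parental edge $uv$ with mark $\gamma$ and types $x_u=\xi/\varepsilon$ and $x_v=\xi'/\varepsilon$. As $\varepsilon\to0$, the child intensities at $u$ and $v$ converge in total variation to $\nu$. The law of the type of the parent of $v$ converges in total variation to $y\,p(dy)/\bar x$.

We can therefore couple the rest of the marked tree so that, with probability tending to one, it equals a fixed random tree whose law does not depend on $\xi,\xi',\gamma$. The conductance from the pair to a neighbor $z$, with edge mark $\gamma_z$, increases to $\gamma_zx_z$. The sum of these limits is almost surely finite, because $\bar x<\infty$. With probability tending to one, no other edge at $u$ or $v$ is $\eta/\varepsilon$-deep.

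In the limiting network, define
$$\mathcal C=\inf\{\mathcal E(g):g\text{ finitely supported},\ g_u=g_v=1\}<\infty.$$
Both $\varepsilon m_u$ and $\varepsilon m_v$ tend to $\mu:=\gamma\xi\xi'/(\xi+\xi')$. Let $\varphi$ be the unit vector proportional to $\sqrt{m_u}\,\delta_u+\sqrt{m_v}\,\delta_v$. For $s>0$,
$$\frac{m_u+m_v}{\langle\varphi,(H+\varepsilon s)^{-1}\varphi\rangle}=\inf\Big\{\mathcal E(g)+\varepsilon s\sum_zm_zg_z^2\ :\ \frac{m_ug_u+m_vg_v}{m_u+m_v}=1\Big\}\longrightarrow\mathcal C+2s\mu,$$
where the infimum is over finitely supported $g$.

The upper bound in this limit follows by using a fixed test function. For the lower bound, bounded energy and $c_{uv}\to\infty$ force $g_u,g_v\to1$. Divide $g$ by $\min(g_u,g_v)$ and truncate it to $[0,1]$. The result is admissible for $\mathcal C$, and its energy is at most $(1+o(1))\mathcal E(g)$. Passing to the limiting conductances changes this energy by $o(1)$.

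The spectral measure of $H/\varepsilon$ at $\varphi$ thus tends to a point mass at $\mathcal C/(2\mu)$. Let $\varphi^\perp$ be a unit vector supported on $\{u,v\}$ and orthogonal to $\varphi$. Since $\alpha_{uv}\to1$, we have $\langle\varphi^\perp,H\varphi^\perp\rangle\to2$. As $H\le2$, this forces $\Pi\varphi^\perp\to0$. Consequently, for almost every $(\xi,\xi',\gamma)$,
$$\Pi_{uu},\ \Pi_{vv}\longrightarrow\tfrac12\mathbf 1\{\mathcal C<2\mu\}\qquad\text{in probability}.$$

**Summation.** Integrate over the $\eta/\varepsilon$-deep edges using (10), with $\varepsilon m_o$ truncated at $L'$. Dominated convergence applies by (11). Then remove the two cutoffs using (17) and (18). We obtain (16) with
$$A_b=\bar x\,\nu_\infty^2\iiint_{(0,\infty)^3}\mu^b\;\mathbb P(\mathcal C<2\mu)\;\frac{(\xi\xi')^{-1-\theta/2}}{\xi+\xi'}\,e^{-\gamma}\,d\xi\,d\xi'\,d\gamma.$$
This constant is positive because $\mathcal C<\infty$. It is finite by the upper bound on $\mathcal N_b$. ∎

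## 6 Conclusions

Conditioning on stability is enough to make a purely excitatory random network critical. Below $\theta=2/\pi$ the VAR model on this network produces $1/f$ noise. Above it, the mean-field ensemble has the three properties requested in [1], over a whole half-line of couplings.

The proof also locates the slow modes at strong coupling. No component excites itself, but rare pairs of components exchange activity many times before it leaks to the rest of the network. A pair with lifetime of order $1/\varepsilon$ has Hawkes intensity of order $\varepsilon^{-1/2}$, and generates correspondingly more noise. This accounts for the difference of $1/2$ between the Hawkes and VAR exponents. That the two models should differ on heterogeneous graphs was anticipated in [1].

Our arguments use the symmetry of $\alpha$ and the homogeneity of the Beta density. We have not treated other entry distributions, the edge at $\theta=2/\pi$, or the critical Hawkes limit below the threshold.

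## Appendix A. The path estimate

We prove Lemma 4 using the matrix $K$ of (5). Iterating Schur's formula gives
$$\frac{(K^{-1})_{ji}}{(K^{-1})_{ii}}=\sum_{i=i_0,i_1,\dots,i_n=j}\ \prod_{k=1}^n\frac{W_{i_{k-1}i_k}}{\sigma_{i_k}}. \tag{19}$$
The sum is over self-avoiding paths. The number $1/\sigma_{i_k}$ is the diagonal entry at $i_k$ of the inverse of $K$ with $i_0,\dots,i_{k-1}$ deleted.

Fix a path. Order the vertices with those off the path first, followed by $i_n,\dots,i_0$. As in [10, Section 5], replace the diagonal of $K$ by its Cholesky pivots $(\sigma_u)$. This map has unit Jacobian and range $(0,\infty)^N$, and the pivots on the path are those appearing in (19). The off-diagonal Cholesky entries are $-L_{uv}$ for $v<u$, where
$$L_{uv}=\sigma_v^{-1/2}\Big(W_{uv}+\sum_{z<v}L_{uz}L_{vz}\Big),\qquad\operatorname{tr}K=\sum_u\sigma_u+\sum_{v<u}L_{uv}^2.$$

Put $U_k=W_{i_{k-1}i_k}/\sqrt{\sigma_{i_k}}$ and $a_k=a_{i_{k-1}i_k}$. Condition on all variables other than $(U_k,\sigma_{i_k})_{k=1}^n$. Each $L_{uv}$ is a polynomial with non-negative coefficients in the $U_k$ and $\sigma_{i_k}^{-1/2}$. So is $L_{i_{k-1}i_k}-U_k$. The conditional density is therefore
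$$\prod_kU_k^{a_k-1}e^{-U_k^2}\,\sigma_{i_k}^{a_k/2}e^{-\sigma_{i_k}}$$
multiplied by a non-increasing function of the $U_k$ and $\sigma_{i_k}^{-1/2}$.

The path weight $\prod_kU_k\sigma_{i_k}^{-1/2}$ increases in the same variables. Harris's inequality says that an increasing and a decreasing function of independent variables are negatively correlated. For $0<s<1$, the $s$-th moment of the path weight is thus at most
$$\prod_k\frac{a_k}2\,\frac{\Gamma(\frac{a_k+s}2)\,\Gamma(1+\frac{a_k-s}2)}{\Gamma(1+\frac{a_k}2)^2}\le\prod_k\frac{\pi a_k}{2\sin(\pi s/2)}.$$
The last step uses that the ratio of Gamma functions decreases in $a_k$.

Choose $s<1$ with $\pi\theta<2\sin(\pi s/2)$. Summing over paths then bounds the $s$-th moment of (19), summed over either $i$ or $j$, by a convergent geometric series. The left side of (19) equals $\sqrt{D_{ii}r_i/D_{jj}}\;v^i_j$. Its prefactor is independent of $v^i_j$ and has a law depending only on $\theta$. The lemma follows. ∎

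## Appendix B. Concentration

We use the Prékopa–Leindler method for concentration [16]. The convexity it requires comes from a small random rescaling of the rows and columns.

**Lemma 10.** *For each $\eta>0$ there is $c>0$ with the following property. If two sets $\mathcal A,\mathcal A'$ of stable matrices are at Hilbert–Schmidt distance at least $\eta\sqrt N$, then $\overline P(\mathcal A)\,\overline P(\mathcal A')\le4e^{-cN}$.*

*Proof.* Let $L=36/\eta^2$. Take independent variables $k_i$ with density proportional to $k^{\theta/2}e^{Lk}$ on $[0,1]$, and set $W_{ij}=\alpha_{ij}\sqrt{k_ik_j}$. Since $\sum_j\alpha_{ij}^2\le1$,
$$\|W-\alpha\|_{HS}^2\le2\sum_i(1-k_i).$$
The mean of $1-k_i$ is at most $1/L$. So $\|W-\alpha\|_{HS}\le\eta\sqrt N/3$ on an event of probability at least $1/2$ that is independent of $\alpha$.

The density of $W$ is proportional to $\mathcal I(W)\prod_eW_e^{a_e-1}$, where
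$$\mathcal I(W)=\int_{[0,1]^N}\mathbf 1\{\mathrm{diag}(k)\succ W\}\,e^{L\sum_ik_i}\,dk.$$
The function $\mathcal I$ is log-concave by Prékopa's theorem.

We claim that $\mathcal I(W)e^{\kappa W_e^2}$ is non-increasing in $W_e$, with $\kappa=e^{-L}$. Let $e=ij$. Fix the other $k$'s so that the block away from $i,j$ is positive definite. By Schur's formula the constraint becomes
$$k_j>b_j,\qquad k_i>z:=b_i+\frac{(W_e+b)^2}{k_j-b_j},$$
with $b,b_i,b_j\ge0$ independent of $W_e$. The function $e^{\kappa z}\int_{z\wedge1}^1e^{Lk}dk$ is non-increasing for $z\ge0$. Since $k_j-b_j\le1$, the difference $z-W_e^2$ is non-decreasing in $W_e$. This proves the claim.

Taking geometric means entrywise, we conclude that
$$\mathcal I(\sqrt{WW'})\ge e^{\kappa\|W-W'\|_{HS}^2/8}\;\mathcal I\Big(\frac{W+W'}2\Big)\ge e^{\kappa\|W-W'\|_{HS}^2/8}\sqrt{\mathcal I(W)\,\mathcal I(W')}.$$
In the variables $\log W_e$, the remaining factor of the density is log-linear. Apply the Prékopa–Leindler inequality in these variables to the $\eta\sqrt N/3$-neighborhoods of $\mathcal A$ and $\mathcal A'$. It bounds the product of their probabilities by $e^{-\kappa\eta^2N/36}$. That product is at least $\overline P(\mathcal A)\overline P(\mathcal A')/4$. ∎

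## Appendix C. The large-$N$ limit

### C.1 Proof of Lemma 6

Let $V(p)$ be $F(p)$ without its entropy term, and let $L_N=N^{-1}\sum_i\delta_{t_i}$. Bound the sum over trees by the sum over all parent maps, and use $Z_{L_N}(t_1)\ge1/(2N)$. This gives $\sum_T\Omega(t,T)\le CNe^{NV(L_N)}$. Some $t_i$ is a median of $L_N$, so translating and relabeling gives
$$\mathcal Z_N\le CN^2\int\mathbf 1\{L_N\in\mathcal M\}\,e^{NV(L_N)}\,dt_2\cdots dt_N.$$
Here $\mathcal M$ is the weakly closed set of laws having $0$ as a median.

For $p\in\mathcal M$, put $u(s)=\min\{p((-\infty,s]),\,p((s,\infty))\}$. Then $\int|t|\,dp=\int u$ and $\iint|t-t'|\,dp\,dp=2\int u(1-u)$. So $\widetilde V(p):=V(p)+\frac\theta4\int|t|\,dp$ equals
$$\int\log Z_p\,dp-\frac\theta2\iint\big(\ell(t-t')-|t-t'|\big)\,dp\,dp-\theta\int u\big(\tfrac34-u\big)\,ds.$$
Each term is non-positive and weakly upper semicontinuous, the last by Fatou's lemma. The expression is $-\infty$ if $p$ has no first moment.

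With $p_0(t)=\frac\theta8e^{-\theta|t|/4}$, we have $F=\widetilde V-\mathrm{KL}(\cdot\,|\,p_0)+\log(8/\theta)$ on $\mathcal M$. Relative entropy has compact level sets and $F$ is translation invariant, so $F$ attains its maximum. Sanov's theorem and Varadhan's upper bound for upper semicontinuous functions [17, Theorem 6.2.10 and Lemma 4.3.6] give the bound on $\mathcal Z_N$.

For the maximizer, $\log Z$ is integrable because $Z(t)\ge p([t,\infty))/2$. The inequality $f(t-t')\le e^{2|t-s|}f(s-t')$ gives
$$\frac{f(t-t')}{Z(t')}\le\Big(\int e^{-2|t-s|}p(ds)\Big)^{-1}, \tag{20}$$
so $B$ is finite.

The density $p$ is positive almost everywhere. Otherwise, mix it with weight $\epsilon$ with the uniform law on a bounded subset of $\{p=0\}$. This gains $\epsilon\log(1/\epsilon)+O(\epsilon)$ in entropy and loses at most $O(\epsilon)$ in $V$, a contradiction.

Finally, differentiate $F((1+\epsilon g)p)$ at $\epsilon=0$, for bounded $g$ with $\int g\,dp=0$. This shows that $-\log p-\theta\,\ell*p+\log Z+B$ is constant, which is (9). ∎

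### C.2 Proof of Proposition 7

**A trial law.** Define a law $Q$ as follows. Take $t_1=0$ and $t_2,\dots,t_N$ independent with law $p$. Each $i\ge2$ independently chooses $T_0(i)=j\in\{1,\dots,N\}$ with probability
$$P_{ij}=\frac{f(t_j-t_i)}{NZ_{L_N}(t_i)}.$$
Redirect the smallest vertex of each cycle of $T_0$, loops included, to vertex $1$. This produces a tree $T$. Then construct $\alpha$ from $(t,T)$ as in Lemma 5.

Let $R_i=\#\{j:t_j\ge t_i\}$. We have $NZ_{L_N}(t_i)\ge R_i/2$, and hence $P_{ij}\le2/R_i$. At most $\sqrt N$ cycles meet $\{i:R_i\le\sqrt N\}$. The expected number of other cycles of length $k$ is at most $2\sqrt N/k$. So with probability tending to one there are at most $N^{2/3}$ cycles. A given tree arises from at most $e^{o(N)}$ maps with this few cycles.

The ratio of $\Omega(t,T)$ to the $Q$-density of $(t,T_0)$ is at least
$$\exp\Big(-a\sum_{i<j}\ell(t_i-t_j)+\sum_{i\ge2}\log\frac{Z_{L_N}(t_i)}{p(t_i)}\Big)\prod_{i\ \rm redirected}\tfrac12e^{-2|t_i|}.$$
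By the law of large numbers, the exponential is $e^{NF(p)+o(N)}$ in probability. The uniform integrability needed here follows from $\sum_i\log^2Z_{L_N}(t_i)\le\sum_i\log^2(2N/R_i)=O(N)$. The product is $e^{o(N)}$, because $|t_i|$ is integrable and there are $o(N)$ factors. With Lemma 6, we obtain
$$Q(\alpha\in\mathcal A)\le e^{o(N)}\,\overline P(\mathcal A)+o(1),\qquad\text{uniformly in }\mathcal A. \tag{21}$$

**The local limit under $Q$.** Write $\gamma_{ij}=\gamma'_{ij}+\gamma''_{ij}\mathbf 1_{ij\in T}$, with independent $\gamma'\sim\mathrm{Gamma}(a)$ and $\gamma''\sim\mathrm{Exp}(1)$. From a uniform vertex, explore the edges of $T_0$ and the pairs with $\gamma'\ge\delta'$.

Given $t$, these choices are independent, and $L_N\to p$. At a vertex $j$, the parent is drawn from $P_{j\cdot}$. Each unexplored vertex $i$ is a child with probability $P_{ij}$, which is $O(1/N)$ for bounded $t_j$, by (20) applied to $L_N$. Each pair has $\gamma'\in d\gamma$ with probability asymptotic to $\theta e^{-\gamma}d\gamma/(N\gamma)$. Poisson approximation shows that the exploration to any fixed depth converges to $\mathcal T_{\delta'}$. With probability tending to one it misses the $o(N)$ endpoints of modified edges, since neighborhoods of fixed radius have tight size.

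The omitted marks at a vertex have a sum of mean at most $\theta\delta'$, and $c_{ij}\le\gamma_{ij}x_i$. So the masses $m_i$ are approximated in probability as $\delta'\to0$. Also $\alpha_{ij}^2\le\gamma_{ij}x_i/m_i$. For fixed $\delta$, the exploration therefore finds every nearby entry larger than $\delta$, with probability tending to one as $\delta'\to0$.

Let $\alpha^\delta_{ij}=(\alpha_{ij}-\delta)_+$. Each row of $\alpha^\delta$ has at most $\delta^{-2}$ non-zero entries, so $M_{n,k}(\alpha^\delta)$ is the average of a bounded local function. Thus
$$\mathbb E_QM_{n,k}(\alpha^\delta)\longrightarrow\mathbb E\big[((\alpha^\delta)^n\mathbf 1)_o\,((\alpha^\delta)^k)_{oo}\big]. \tag{22}$$

**Transfer to $\overline P$.** On the convex set of stable matrices, the function $\alpha\mapsto M_{n,k}(\alpha^\delta)$ has at most $N\delta^{-2}$ non-zero partial derivatives, each of size $O(1/N)$. It is therefore $O(N^{-1/2})$-Lipschitz. By Lemma 10, it is within any fixed distance of its $\overline P$-median except with exponentially small probability. By (21), it also concentrates at that median under $Q$. Hence it converges in $\overline P$-probability to the limit in (22).

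**Removing the truncation.** Since $\alpha=\alpha^\delta+\alpha\wedge\delta$, the difference $M_{n,k}(\alpha)-M_{n,k}(\alpha^\delta)$ is a non-negative increasing function of the entries. Stability is a decreasing event. By Harris's inequality, the $\overline P$-mean of the difference is at most its unconditioned mean.

Expand the difference in walks. Each term lives on a connected graph, with $v$ vertices say, and hence with at least $v-1$ edges. Each distinct edge contributes at most $a$ to the mean. One of them carries a factor $\alpha_e\wedge\delta$ and contributes at most $a\delta\log(e/\delta)$. The total is at most $C_{n,k}\,\delta\log(e/\delta)$, uniformly in $N$. Letting $\delta\to0$, with monotone convergence on $\mathcal T$, completes the proof. ∎

## Appendix D. A Hardy inequality

We prove Lemma 9. Call $h$ a *Hardy weight* if $\sum_vh_vg_v^2\le C\mathcal E(g)$ for all finitely supported $g$, with a deterministic $C$. This implies (12), by density and Fatou's lemma. We use throughout that
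$$\tfrac12\gamma_{uv}(x_u\wedge x_v)\le c_{uv}\le\gamma_{uv}(x_u\wedge x_v).$$

**Step 1: a weight from the free edges.** Call a free edge *strong* if its mark and both its types are at least $\delta$. Call an oriented free edge $v\to u$ *anchored* if:

- $u$ is the root of an infinite ternary tree of strong edges avoiding $v$, and
- the marks of the other free edges at $u$ sum to at most $1/\delta$.

This event depends only on the branch behind $u$, including $x_u$. Its probability $q$ tends to one as $\delta\to0$. Indeed, the strong edges branch with a Poisson law of mean $d_\delta\to\infty$. The probability of containing a ternary tree is the largest solution of $r=\mathbb P(\mathrm{Poisson}(d_\delta r)\ge3)$, which tends to one.

The union $\mathcal U$ of all these ternary trees is a locally finite forest of minimum degree at least three. Root each of its components. On an edge leading from $u$ away from the root to $v$, use $2g_ug_v\le g_u^2/\sqrt2+\sqrt2\,g_v^2$. Since $c\ge\delta^2/2$ on strong edges, this gives
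$$(3-2\sqrt2)\sum_{u\in\mathcal U}g_u^2\le2\delta^{-2}\mathcal E(g).$$

Set
$$k_v=\sum_{v\to u\ \rm anchored}(\gamma_{vu}\wedge1),\qquad h^0_v=(x_v\wedge1)\,k_v.$$
Then $h^0$ is a Hardy weight. To see this, use $g_v^2\le2(g_v-g_u)^2+2g_u^2$ on each anchored edge. The gradient terms are controlled because $(x_v\wedge1)\gamma_{vu}\le2c_{vu}/\delta$. The other terms are controlled because each $u\in\mathcal U$ receives total weight at most $1+1/\delta$.

The marks of the anchored edges to the new free neighbors of a vertex sum to a $\mathrm{Gamma}(q\theta)$ variable $\Gamma_v$, and $k_v\ge\Gamma_v\wedge1$. Since $\theta>1/2$, we have $2\theta+(\theta\wedge1)>1+\theta$. We can therefore fix $\delta$ and exponents $b,b'>0$ such that
$$b<q\theta,\qquad b'<q\theta\wedge1,\qquad\chi:=2b+b'\in(1+\theta,\,2+\theta).$$

**Step 2: spreading the weight.** Suppose $h$ is a Hardy weight and $\varpi_{uv}\ge0$ satisfies $\sum_v\varpi_{uv}\le1$. The same inequality for $g_v^2$ shows that $v\mapsto\sum_u\min(c_{uv},\varpi_{uv}h_u)$ is a Hardy weight. We apply this twice.

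First, if $z$ is the parent of $v$ and has $n_z$ children, put
$$h^1_v=h^0_v+\min(c_{vz},\,h^0_z/n_z).$$
Second, with $S_v=\sum_u\sqrt{\gamma_{vu}}$ and $\varpi_{vu}=\sqrt{\gamma_{vu}}/S_v$, put
$$h_v=\sum_u\big[\varpi_{vu}h^1_v+\min(c_{uv},\,\varpi_{uv}h^1_u)\big].$$
This is the weight of Lemma 9.

Call an edge $uv$ *bad* if both $\varpi_{vu}h^1_v$ and $\varpi_{uv}h^1_u$ are less than $\varepsilon c_{uv}$. If $h_o<\varepsilon m_o$ with $\varepsilon\le1$, comparing the two sums term by term shows that some edge at $o$ is bad.

**Step 3: counting bad edges.** Under (10), condition on the kind of the edge $uv$, on its types and on its mark $\gamma$. Let $z$ be the parent of $v$. With the labeling in (10), $z\ne u$. Put
$$Y=\max(1,\,x_u\wedge x_v),\qquad\zeta=\min\Big(1,\frac{x_z}{x_v\wedge1}\Big),\qquad r=\varepsilon\sqrt\gamma\,Y.$$
If the edge is bad, then
$$k_u<rS_u,\qquad k_v<rS_v,\qquad\zeta\,\min(\gamma_{vz}/2,\,k_z)<rS_vn_z. \tag{23}$$

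The function $Z(x)$ decreases and $xZ(x)$ increases, so $\max(1,x)Z(x)$ is bounded below. The law of the parent then gives $\mathbb P(\zeta<s)\le Cs$, uniformly in $x_v$.

The variables $\Gamma_u,\Gamma_v,\Gamma_z,\gamma_{vz},\zeta$ are independent. The first three have negative moments of every order below $q\theta$, and the last two of every order below one. Since $\nu$ is finite, $n_z$, $S_u-\sqrt\gamma$ and $S_v-\sqrt\gamma$ have all moments bounded uniformly in the types.

Raise the inequalities (23) to the powers $b,b,b'$, multiply them, and apply the inequalities of Markov and Hölder. We obtain
$$\mathbb P(uv\text{ is bad}\mid x_u,x_v,\gamma)\le\min\big\{1,\ C(1+\gamma)^\chi(\varepsilon\sqrt\gamma\,Y)^\chi\big\}. \tag{24}$$

It remains to integrate (24) against (10). By (11), the types satisfy $\mathbb P(Y>y)\le Cy^{-2-\theta}$ for free edges and $\mathbb P(Y>y)\le Cy^{-1-\theta}$ for parental edges. The integrals over $\gamma$ converge in both cases. The expected number of bad edges at $o$ is therefore at most

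- $C\varepsilon^\chi$ for free edges,
- $C\varepsilon^{1+\theta}$ for parental edges,
- $C\varepsilon^\chi R^{\chi-1-\theta}$ for parental edges with $Y\le R$.

These are the bounds on $h_o$ in (13).

Finally, if $m_o>1/\varepsilon$, some edge at $o$ has $\varepsilon c_{ou}>\varpi_{ou}$, and hence $rS_o>1$. By Markov's inequality this event also obeys (24), which gives the bound on $m_o$. ∎

## References

[1] I. Mastromatteo, E. Bacry, J.-F. Muzy, *Linear processes in high-dimension: phase space and critical properties*, arXiv:1412.6998.

[2] D. S. Dean, S. N. Majumdar, *Extreme value statistics of eigenvalues of Gaussian random matrices*, Phys. Rev. E 77 (2008), 041108.

[3] X. Chen, W. Bialek, *Searching for long time scales without fine tuning*, arXiv:2008.11674.

[4] K. McClain, S. Rawat, M. Morrell, S. Martiniani, D. J. Heeger, F. Morone, *A minimal mechanism to generate long timescales without fine tuning*, arXiv:2608.21586.

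[5] I. Pérez Castillo, F. L. Metz, *Theory for the conditioned spectral density of non-invariant random matrices*, arXiv:1803.03314.

[6] B. B. Bhattacharya, S. Bhattacharya, S. Ganguly, *Spectral edge in sparse random graphs: upper and lower tail large deviations*, arXiv:2004.00611; S. Ganguly, E. Hiesmayr, K. Nam, *Spectral large deviations of sparse random matrices*, arXiv:2206.06954.

[7] X. Cao, A. Rosso, J.-P. Bouchaud, P. Le Doussal, *Genuine localisation transition in a long-range hopping model*, arXiv:1607.04173.

[8] M. A. Muñoz, R. Juhász, C. Castellano, G. Ódor, *Griffiths phases on complex networks*, arXiv:1009.0395.

[9] R. G. Margiotta, R. Kühn, P. Sollich, *Spectral properties of the trap model on sparse networks*, J. Phys. A 51 (2018), 294001.

[10] C. Sabot, P. Tarrès, X. Zeng, *The vertex reinforced jump process and a random Schrödinger operator on finite graphs*, arXiv:1507.04660.

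[11] M. Disertori, V. Rapenne, C. Rojas-Molina, X. Zeng, *Phase transition in the integrated density of states of the Anderson model arising from a supersymmetric sigma model*, arXiv:2211.10268.

[12] M. Disertori, T. Spencer, *Anderson localization for a supersymmetric sigma model*, Comm. Math. Phys. 300 (2010); O. Angel, N. Crawford, G. Kozma, *Localization for linearly edge reinforced random walks*, arXiv:1203.4010.

[13] P. Brémaud, L. Massoulié, *Hawkes branching point processes without ancestors*, J. Appl. Probab. 38 (2001).

[14] A. G. Hawkes, *Spectra of some self-exciting and mutually exciting point processes*, Biometrika 58 (1971).

[15] D. Aldous, R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab. 12 (2007).

[16] B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal. 1 (1991).

[17] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
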